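# Gradient Multi-Normalization Can Reverse the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-normalized gradient descent (Scetbon et al., 2025) pre-processes a gradient by normalizing it alternately in several norms. Each normalization returns the direction best aligned with its input. We ask whether the final output is still a descent direction. It is for two of the three pairs formed by the row-wise, column-wise and spectral norms. For the third pair, column-wise and spectral, it need not be, even when the gradient is almost normalized to begin with. For every orthogonal $m\times m$ matrix $\Omega$, we construct an open set of gradients $G$, normalized up to a relative error $\varepsilon$, on which the scheme converges to a common fixed point equal to $\Omega G$ up to a relative squared error $O(1/(\varepsilon m))$. Taking $\Omega=-I$ turns descent into ascent. Conversely, on $m\times n$ gradients the relative squared displacement is always $O(\varepsilon m\log n)$. For $n$ polynomial in $m$, reversal therefore sets in at $\varepsilon\approx 1/m$, up to a logarithm.

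## 1 Introduction

Many optimizers for large models replace the gradient by a normalized version of it. With a single norm this is steepest descent (Bernstein & Newhouse, 2024). The inner product of the update with the gradient is then a dual norm, so a small step lowers the loss.

Scetbon et al. (2025) proposed to normalize in several norms by cycling through them. Their procedure, `MultiNorm`, contains SWAN (Ma et al., 2024), which pairs the row-wise and spectral norms, and SinkGD, which pairs the row-wise and column-wise norms. Their analysis asks whether the iterates approach the set of common fixed points. That set is invariant under $Y\mapsto -Y$, so it contains as many ascent directions as descent directions. For optimization, it matters which of its points is reached.

**Contributions.** We study this question for the remaining pair, the column-wise and spectral norms. Its fixed points are normalized in all three norms.

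- **Multi-normalization can go uphill.**
  1. One iteration always gives a descent direction. For every larger number of iterations, some gradient with two rows is mapped to an ascent direction (Proposition 3.1).
  2. Run to convergence, `MultiNorm` can approximately apply any prescribed rotation to an almost normalized gradient (Theorem 3.2). The cosine between input and output can be $-1+O(m^{-1/2})$.

- **The threshold for reversal.**
  1. We bound the displacement of every iterate, with no perturbation, genericity or spectral gap assumption (Theorem 4.3). This locates the threshold up to a logarithm.
  2. We observe that the failure comes entirely from a left rotation, which can be removed at no extra cost (Proposition 5.1).

### 1.1 Related Work

**Normalization and Whitening.** Chang et al. (2026) equilibrate a matrix before whitening it. Zhang & Lin (2026) show that normalizing after whitening costs a dimension-dependent factor. Dewulf et al. (2026) consider the transpose of the alternation studied here and prove linear convergence near regular fixed points. None of these results describes the rotation accumulated over many iterations.

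**Frame Scaling.** The same alternation is the frame design algorithm of Tropp et al. (2005) and, up to rotations, the iteration of Tyler (1987). Its displacement arises in the Paulsen problem, which asks how far an almost normalized matrix is from a normalized one. Kwok et al. (2018) explain why summing the lengths of the discrete steps is ineffective. They prove the squared-distance bound $O(\varepsilon m^2n)$ for a continuous flow, and remove the dependence on $n$ by randomly perturbing the input. Better bounds hold under a spectral gap (Kwok et al., 2019). Hamilton & Moitra (2018) obtain $O(\varepsilon m^2)$ for a scaling with a positive definite left factor, a choice that discards the rotation. Optimal bounds over $\mathbb C$ have since been obtained by a different construction (arXiv:2612.11269). Our bound $O(\varepsilon m^2\log n)$ concerns the actual discrete iterates, rotation included.

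**Geometric Phases.** Products of positive definite matrices can be rotations (Ballantine, 1968), and a deformable body can turn without angular momentum (Montgomery, 1993). These facts suggested our construction. The difficulty here is that the factors cannot be chosen: the input determines all of them, and all are close to the identity.

## 2 Background

### 2.1 From One Norm to Several

The normalized projection of a norm $g$ is $\mathcal P_g(G)=\arg\max_{g(Z)=1}\langle G,Z\rangle$. Given a list of norms, `MultiNorm` applies their projections in turn, $L$ times. It is meant to approximate
$$\max_Z\ \langle G,Z\rangle\quad\text{subject to } g(Z)=1\text{ for every } g\text{ in the list}.\tag{1}$$
Multi-normalized gradient descent (MNGD) steps against its output.

Let $G\in\mathbb R^{m\times n}$, with $m<n$, have full row rank and no zero column. Let $R(G)$ be the diagonal matrix of its column norms. After dividing by a common factor $\sqrt n$, the column-wise and spectral projections are
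$$\mathcal C(G)=\sqrt{m/n}\;GR(G)^{-1},\qquad \mathcal W(G)=(GG^\top)^{-1/2}G .$$
The row-wise projection rescales each row to length one. All three outputs have Frobenius norm $\sqrt m$.

### 2.2 Three Norms, Three Pairs

**SinkGD.** Row and column rescalings preserve the sign of every entry, so the output is a descent direction.

**SWAN.** Write $G=Q\bar G$, where $Q$ is positive diagonal and $\bar G$ has unit rows. Then $\langle G,\mathcal W(\bar G)\rangle=\operatorname{tr}\big(Q(\bar G\bar G^\top)^{1/2}\big)>0$. A whitened matrix has unit rows, so further iterations change nothing.

**The third pair.** The iterates are
$$X_1=\mathcal C(G),\qquad Y_t=\mathcal W(X_t),\qquad X_{t+1}=\mathcal C(Y_t),\tag{2}$$
and the output is $Y_L$. Appending the row-wise norm to the list leaves (2) unchanged. Up to transposition, (2) is also the result of iterating SWAN's two operations on a tall matrix.

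## 3 Multi-Normalization as a Rotation

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For vectors, $|\cdot|$ is the Euclidean norm, and for symmetric matrices it is the matrix absolute value. The constants $C,c>0$ and those in $O(\cdot)$ are absolute. The set of common fixed points is
$$\mathcal F=\{Y:\ \mathcal C(Y)=\mathcal W(Y)=Y\}.$$
We call $G$ *$\varepsilon$-balanced* if the eigenvalues of $GG^\top$ and the numbers $\frac nm|G_{:,j}|^2$ all lie in $[1-\varepsilon,1+\varepsilon]$. Thus $\mathcal F$ consists of the $0$-balanced matrices. Proofs are in Appendix A.

### 3.1 Ascent after Two Iterations

**Proposition 3.1.** *We always have $\langle G,Y_1\rangle>0$. For every $L\ge2$ there are $n$ and $G\in\mathbb R^{2\times n}$ with $\langle G,Y_L\rangle<0$.*

These examples are badly conditioned and have very unequal columns. One might hope that an almost normalized gradient is safe, particularly when the scheme converges to $\mathcal F$. Our main result shows that it is not.

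### 3.2 On the Limit of `MultiNorm`

**Theorem 3.2.** *There is a constant $C$ with the following property. Let $\Omega$ be any orthogonal $m\times m$ matrix and let $C/m\le\varepsilon\le m^{-1/2}$. For some $n\le m^5$, there is a nonempty open set of $\varepsilon$-balanced $G\in\mathbb R^{m\times n}$ on which $Y_t$ converges to a point of $\mathcal F$ and*
$$\frac1m\|Y_L-\Omega G\|_F^2\le\frac{C}{\varepsilon m}\qquad\text{for all }L\ge m^5 .$$

**Remark 3.3.** Take $\Omega=-I$ and $\varepsilon=m^{-1/2}$. Then $G$ has condition number $1+O(m^{-1/2})$, and
$$\frac{\langle G,Y_L\rangle}{\|G\|_F\|Y_L\|_F}\le-1+O(m^{-1/2}).$$
The scheme thus converges to a feasible point of (1) that asymptotically *minimizes* the objective.

**Remark 3.4.** Whenever $\langle G,Y_L\rangle<0$, noiseless MNGD diverges on the least-squares loss $\frac12\langle G,W\rangle^2$. Indeed, (2) is odd and invariant under positive scaling. A step of size $\eta$ therefore increases $|\langle G,W\rangle|$ by $\eta|\langle G,Y_L\rangle|$. The loss tends to infinity from every non-optimal starting point if the step sizes have infinite sum.

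**The mechanism, informally.** Most columns of $G$ are *anchors*, lying on the coordinate axes. A fraction $O(\varepsilon)$ are *travellers*, which the slight imbalance between axes drives along the path $e_1\to e_2\to e_3\to\cdots$. Whitening is a pure stretch and exerts no net torque. When a traveller makes a quarter turn, the anchors in that plane therefore turn slightly backwards. Each traveller can visit about $1/\varepsilon$ axes, so a vanishing fraction of the columns can turn almost all the others around.

## 4 Stability below the Threshold

We now show that the scale $1/m$ in Theorem 3.2 is the right one. Let $S_t=X_tX_t^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ summing to $m$. Let $y_j$ be the columns of $Y_t$, and set
$$r_j=\frac{m}{n|y_j|^2},\qquad \Phi_t=\sum_{a<b}(\lambda_a-\lambda_b),\qquad \delta_t=\sum_j y_j^\top|S_t-r_jI|\,y_j .$$
Potentials like $\Phi_t$, built from ordered partial sums, appear in Hamilton & Moitra (2018) and in consensus dynamics (Hendrickx & Tsitsiklis, 2013).

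**Lemma 4.1.** *The spectrum of $S_{t+1}$ lies between the extreme eigenvalues of $S_t$, and $\delta_t\le2(\Phi_t-\Phi_{t+1})$.*

The next lemma controls the row space between any two times. Write $P_t=Y_t^\top Y_t$.

**Lemma 4.2.** *If $\|S_1-I\|\le\frac12$, then $\|P_u-P_s\|_F^2\le320\,(\Phi_s-\Phi_u)$ for all $s\le u$.*

The row space determines $Y_t$ only up to a rotation. We control this rotation by a dyadic argument, as in the critical case of Young's (1936) integration theory.

**Theorem 4.3.** *If $G$ is $\varepsilon$-balanced with $\varepsilon\le1/5$, then $Y_t$ converges, and for all $L\ge1$,*
$$\frac1m\|Y_L-G\|_F^2\le C\,\varepsilon m\,\log\big(2\min(L,n)\big).$$
*In particular, every $Y_L$ is a descent direction when $\varepsilon\le c/(m\log n)$.*

**Remark 4.4.** The limit need not belong to $\mathcal F$. If the columns are $N+1$ copies of $e_1$ and $N$ copies of $e_2$, then $X_t$ is constant and is not whitened. Convergence to $\mathcal F$, stated in general in Scetbon et al. (2025, Theorem 3.6), therefore needs an additional hypothesis. We do not use that statement.

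## 5 Removing the Rotation

Instead of whitening the previous output, one can keep only the column scaling and return to $G$ at each iteration:
$$D_1=\sqrt{m/n}\,R(G)^{-1},\qquad Z_t=\mathcal W(GD_t),\qquad D_{t+1}=\sqrt{m/n}\,D_tR(Z_t)^{-1}.\tag{3}$$

**Proposition 5.1.** *For every $t$, we have $Y_t=\Omega_tZ_t$ with $\Omega_t$ orthogonal, and $\langle G,Z_t\rangle>0$.*

Thus (3) is exactly as well normalized as (2), has the same cost, and never goes uphill. We claim no novelty for the scheme. It uses the positive definite left factor of Hamilton & Moitra (2018), and to our recollection the released code of Dewulf et al. (2026) accumulates its diagonal factor similarly. Theorem 3.2 shows that the choice between (2) and (3) can decide the sign of the update.

**Conclusion.** Alternating column normalization with whitening can rotate an almost normalized gradient arbitrarily once $\varepsilon\gg1/m$, and barely moves it when $\varepsilon\ll1/(m\log n)$. We do not know whether the logarithm is necessary. Our examples are worst-case constructions with exact whitening, and we make no claim about how often ascent occurs in training.

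## A Proofs

When considering one step, we drop the index $t$ and mark time $t+1$ by a prime. For a positive definite $2\times2$ matrix $M$, the Cayley–Hamilton theorem gives
$$M^{1/2}\propto M+\sqrt{\det M}\,I,\qquad M^{-1/2}\propto\operatorname{adj}M+\sqrt{\det M}\,I,\tag{4}$$
where $\propto$ denotes equality up to a positive scalar.

### A.1 Proof of Proposition 3.1

We have $Y_1=AGD$ with $A$ positive definite and $D$ positive diagonal. Hence $\langle G,Y_1\rangle=\operatorname{tr}(A\,GDG^\top)>0$.

Fix $L\ge2$. Take $N$ columns $(1,2\eta)$, then $4N$ columns $(1,-\eta/2)$, and one column $g=(1,-\sqrt\eta)$. For fixed $\eta>0$, the three directions after $L$ steps depend continuously on the relative weight $1/N$ of $g$, including at weight zero.

At weight zero, (4) gives
$$S_1^{-1/2}\propto\begin{pmatrix}\eta+O(\eta^2)&O(\eta^3)\\O(\eta^3)&1+O(\eta)\end{pmatrix}.$$
As $\eta\to0$, the directions after the first whitening therefore tend to $f_1=(1,2)/\sqrt5$, $f_2=(2,-1)/\sqrt5$ and $-e_2$. In this limit $f_1\perp f_2$, and every later whitening is proportional to $I+f_1f_1^\top$. Also $g\to e_1$, and
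$$\big\langle e_1,\,-(I+f_1f_1^\top)^{L-1}e_2\big\rangle=-\tfrac25(2^{L-1}-1)<0 .$$
For small $\eta$ and then large $N$, the column $g$ thus has negative inner product with the corresponding column of $Y_L$. Multiplying $g$ by a large constant leaves $Y_L$ unchanged and makes $\langle G,Y_L\rangle$ negative. ∎

### A.2 Proof of Lemma 4.1

The columns of $X$ are $x_j=S^{1/2}y_j$, so $r_j=y_j^\top Sy_j/|y_j|^2$. Hence $S'=T(S)$, where
$$T(M)=\sum_j\frac{y_j^\top My_j}{|y_j|^2}\,y_jy_j^\top .$$
The map $T$ preserves positivity, the trace and the identity. This proves the first claim. Moreover, $T$ is self-adjoint and positive semidefinite for the Frobenius inner product.

For $1\le l<m$, let $\Pi_l$ project onto the first $l$ eigenvectors of $S$, and put
$$F_l=\sum_{a\le l}\lambda_a,\quad g_l=\lambda_l-\lambda_{l+1},\quad p_{jl}=\frac{|\Pi_ly_j|^2}{|y_j|^2},\quad V_l=\sum_j|y_j|^2p_{jl}(1-p_{jl}).$$
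Then $F_l\ge l$ and $\Phi=2\sum_l(F_l-l)$. Since $S=\lambda_mI+\sum_ag_a\Pi_a$,
$$F_l-F_l'=\sum_ag_a\big(\min(l,a)-\langle\Pi_l',T\Pi_a\rangle\big).$$
Every bracket is nonnegative, because $0\preceq T\Pi_a\preceq I$ and $\operatorname{tr}T\Pi_a=a$. For $a=l$, semidefiniteness of $T$ gives
$$\langle\Pi'_l,T\Pi_l\rangle\le\tfrac12\langle\Pi'_l,T\Pi'_l\rangle+\tfrac12\langle\Pi_l,T\Pi_l\rangle\le l-\tfrac12V_l .$$
Therefore
$$F_l-F_l'\ge\tfrac12g_lV_l,\qquad \Phi-\Phi'\ge\sum_lg_lV_l.\tag{5}$$

Let $\xi,\tilde\xi$ be independent samples from the spectral measure of $S$ at the unit vector $y_j/|y_j|$. Their mean is $r_j$, so
$$\mathbb E|\xi-r_j|\le\mathbb E|\xi-\tilde\xi|=2\sum_lg_lp_{jl}(1-p_{jl}).$$
Multiplying by $|y_j|^2$ and summing gives $\delta\le2\sum_lg_lV_l$. ∎

### A.3 Proof of Lemma 4.2

All eigenvalues of all $S_t$, and hence all $r_j$, lie in $[\frac12,\frac32]$. A *cut* is a diagonal $0/1$ matrix $A$ of size $n$. The commutator norm $\|[A,M]\|_F$ is the Frobenius norm of the entries of $M$ that cross the cut.

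**Step 1: the cost of one step.** For $\tau\in\mathbb R$, let $M=\sum_{r_j>\tau}y_jy_j^\top$, and let $\Pi$ be the spectral projection of $S$ on $(\tau,\infty)$. Since $\operatorname{tr}(M-\Pi)^2\ge0$,
$$\sum_{r_j>\tau\ge r_k}P_{jk}^2=\operatorname{tr}M(I-M)\le\operatorname{tr}M(I-\Pi)+\operatorname{tr}(I-M)\Pi .$$
Integrating over $\tau$ yields
$$\sum_{j<k}P_{jk}^2|r_j-r_k|\le\delta.\tag{6}$$

Let $h=\frac12\operatorname{Diag}(\log r_j)$, and let $P(x)$ project onto the row space of $Ye^{xh}$ for $0\le x\le1$. This path joins $P_t$ to $P_{t+1}$. It satisfies
$$\dot P=[P,[P,h]]=\int[P,[P,A_\tau]]\,d\tau,\qquad A_\tau=\operatorname{Diag}(\mathbf 1_{h_j>\tau}).$$
For any cut,
$$[A,\dot P]=(I-2P)h[A,P]+[A,P]h(I-2P).$$
As $\|h\|\le\frac12\log2$, Grönwall's inequality gives $\|[A,P(x)]\|_F\le2\|[A,P(0)]\|_F$. Using $|h_j-h_k|\le|r_j-r_k|$ and (6), we obtain
$$\int\|[A_\tau,P(x)]\|_F^2\,d\tau\le8\delta.\tag{7}$$

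**Step 2: a substitute for the squared distance.** Fix $Q=P_s$. To each partition of $\{1,\dots,n\}$ associate the map $E$ that zeroes the entries joining different parts. For rank-$m$ orthogonal projections $P$, define
$$\Psi(P)=\max_E\Big\{2m-2\langle EP,Q\rangle-3\|P-EP\|_F^2+\|Q-EQ\|_F^2\Big\}.$$
Then $\Psi(Q)=0$, and the trivial partition gives $\Psi(P)\ge\|P-Q\|_F^2$.

Let $E$ be optimal and let $A$ be a cut. Put $p=\|[A,EP]\|_F$ and $q=\|[A,EQ]\|_F$. Refining the partition by $A$ changes the objective by at least $q^2-2pq-3p^2$. By optimality this is nonpositive, so $q\le3p$. The matrix $Z=6EP-2EQ$ therefore has spectrum in $[-2,6]$ and satisfies
$$\|[A,Z]\|_F\le12p\le12\|[A,P]\|_F .$$
Since $[P,A]$ is supported on the entries crossing $A$,
$$\begin{aligned}|\langle Z,[P,[P,A]]\rangle|&\le\|[A,[Z,P]]\|_F\,\|[A,P]\|_F\\&\le\big(\|[[A,Z],P]\|_F+\|[Z,[A,P]]\|_F\big)\|[A,P]\|_F\le20\|[A,P]\|_F^2 .\end{aligned}$$

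**Step 3: integration.** The function $\Psi(P(x))$ is a maximum of finitely many smooth functions. Because $\langle P,\dot P\rangle=0$, its derivative is almost everywhere $\langle Z,\dot P\rangle$ for an optimal $E$. By Step 2 and (7), this is at most $160\,\delta_t$. Summing over $s\le t<u$ and applying Lemma 4.1 proves the claim. ∎

### A.4 Proof of Theorem 4.3

We prove the following statement, which is also used in A.5.

**Lemma A.1.** *If $\|S_1-I\|\le\frac12$, then $Y_t$ converges and $\|Y_L-Y_1\|_F^2\le C\Phi_1\log(2\min(L,n))$. If also $\Phi_1<2/n$, the limit belongs to $\mathcal F$.*

For $\varepsilon$-balanced $G$ with $\varepsilon\le1/5$, we have $\|S_1-I\|\le\frac52\varepsilon$. Hence $\Phi_1=O(\varepsilon m^2)$ and $\|Y_1-G\|_F^2=O(\varepsilon^2m)$, and the lemma gives the stated bound. For the last assertion of the theorem, note that $\|Y_L-G\|_F^2<m=\|Y_L\|_F^2$ implies $\langle G,Y_L\rangle>0$.

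*Proof of Lemma A.1.* We may assume $\Phi_1>0$. Set $\omega(s,u)=\|I-Y_uY_s^\top\|_*$, so that $\|Y_u-Y_s\|_F^2\le2\omega(s,u)$.

**Step 1: consecutive iterates.** Let $N=\operatorname{Diag}(r_j)$ and $B=YN^{1/2}Y^\top$. Then
$$I-Y'Y^\top=S'^{-1/2}(S'^{1/2}-B),\qquad S'-B^2=YN^{1/2}(I-P)N^{1/2}Y^\top\succeq0 .$$
It follows that $S'^{1/2}\succeq B\succeq I/\sqrt2$. Therefore
$$\begin{aligned}\omega(t,t+1)&\le\sqrt2\operatorname{tr}(S'^{1/2}-B)\le\operatorname{tr}(S'-B^2)=\sum_{j<k}P_{jk}^2(\sqrt{r_j}-\sqrt{r_k})^2\\&\le\tfrac12\sum_{j<k}P_{jk}^2(r_j-r_k)^2=\tfrac12\|YN(I-P)\|_F^2\le\tfrac12\|YN-SY\|_F^2 .\end{aligned}$$
The $j$th column of $YN-SY$ is $(r_jI-S)y_j=\sum_lg_l(p_{jl}I-\Pi_l)y_j$. The first expression gives $\|YN-SY\|_F^2\le\delta$. The second gives $\|YN-SY\|_F\le\sum_lg_l\sqrt{V_l}$. Thus
$$\omega(t,t+1)\le\Phi_t-\Phi_{t+1},\qquad\|Y_{t+1}-Y_t\|_F\le\sum_lg_l\sqrt{V_l}.\tag{8}$$

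**Step 2: the length of the trajectory.** We use an argument of Łojasiewicz type. Let $d(x)$ be the distance from $x$ to $\frac mn\mathbb Z$. Since $F_l=\sum_j|\Pi_lx_j|^2$ and $|x_j|^2=m/n$,
$$V_l\ge\tfrac13\sum_j\min\big(|\Pi_lx_j|^2,|(I-\Pi_l)x_j|^2\big)\ge\tfrac13d(F_l).\tag{9}$$
Suppose $g_lV_l>0$ and put $\Delta=F_l-F'_l$. By (5) and $g_l\le1$, we have $g_l\sqrt{V_l}\le2\Delta/\sqrt{\max(V_l,2\Delta)}$. By (9), $d\le4\max(V_l,2\Delta)$ on $[F'_l,F_l]$. In all cases, then,
$$g_l\sqrt{V_l}\le4\int_{F'_l}^{F_l}d(x)^{-1/2}\,dx .$$
Over an interval of length $w\le m$, the integral of $d^{-1/2}$ is $O(\sqrt w+w\sqrt{n/m})=O(\sqrt{nw})$. Each $F_l$ is nonincreasing in time, and their total decreases sum to at most $\Phi_1/2$. By (8) and Cauchy–Schwarz,
$$\sum_t\|Y_{t+1}-Y_t\|_F\le\Lambda:=C\sqrt{mn\Phi_1}.$$
In particular, $Y_t$ converges.

The $F_l$ converge as well. If $S_t\not\to I$, some $g_l$ has a positive limit. Then (5) and (9) show that $\lim F_l\in\frac mn\mathbb Z$. This limit exceeds $l$, so it is at least $l+1/n$, and $\Phi_1\ge2/n$. Hence $\Phi_1<2/n$ forces $S_t\to I$, in which case the limit lies in $\mathcal F$.

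**Step 3: the rotation.** For $s\le t\le u$, the identity
$$I-Y_uY_s^\top=(I-Y_uY_t^\top)+Y_uY_t^\top(I-Y_tY_s^\top)-Y_u(I-P_t)Y_s^\top$$
gives
$$\omega(s,u)\le\omega(s,t)+\omega(t,u)+\|Y_u(I-P_t)\|_F\|Y_s(I-P_t)\|_F.\tag{10}$$
The last term is at most $\|Y_u-Y_t\|_F\|Y_s-Y_t\|_F$. It also equals $\frac12\|P_u-P_t\|_F\|P_t-P_s\|_F$, which is at most $80(\Phi_s-\Phi_u)$ by Lemma 4.2.

Let $\eta=\Phi_1/\Lambda$. Divide the steps from $1$ to $L$ greedily into maximal runs of total length at most $\eta$, letting any longer step form its own run. Two consecutive runs have total length greater than $\eta$. The number of runs is therefore $J\le\min(L,\,2\Lambda/\eta+1)\le\min(L,Cn^2)$.

Apply (10) repeatedly inside each run, using the first bound on its last term. With (8), this shows that the values of $\omega$ on the runs sum to at most $\Phi_1+\eta\Lambda=2\Phi_1$. Now merge adjacent runs in pairs, for $\lceil\log_2J\rceil$ rounds. By the second bound, each round adds at most $80\Phi_1$. Hence $\omega(1,L)\le(2+80\lceil\log_2J\rceil)\Phi_1$ for $L\ge 2$. ∎

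### A.5 Proof of Theorem 3.2

Put $k=\lceil6/\varepsilon\rceil$. If the constant in the theorem is large, then $\sqrt m\le k\le m/4$ and $k$ exceeds any prescribed constant. We must show $\|Y_L-\Omega G\|_F^2=O(k)$.

Assume first that $m$ is even. The *blocks* are the coordinate pairs $\{2b-1,2b\}$. The iteration commutes with orthogonal changes of basis in $\mathbb R^m$. After such a change, and after altering at most one eigenvalue of $\Omega$ at a cost $O(1)$, we may assume
$$\Omega=\bigoplus_b\operatorname{Rot}(-\varphi_b),\qquad0\le\varphi_1\le\dots\le\varphi_{m/2}\le\pi,$$
where $\operatorname{Rot}(\theta)$ is the planar rotation by $\theta$.

**Step 1: the gradient.** Let $\psi_i=\varphi_{\lceil i/2\rceil}$ for $1\le i\le m-k$, and $\psi_i=0$ for all other integers $i$. This sequence has total variation at most $2\pi$. For $0\le i\le m$, define the initial *walls*
$$z_i(1)=5ki+f_i,\qquad f_i=\frac{4k}\pi\sum_{j=i-k+1}^i\psi_j .$$
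Then $z_0=0$ and $z_m=5km$. The initial widths $w_i=z_i-z_{i-1}$ lie in $[k,9k]$, and
$$\sum_i|w_i-5k|\le8k^2,\qquad\sum_b\Big|\frac{\pi f_{2b-1}}{4k^2}-\varphi_b\Big|=O(k).\tag{11}$$

Let $s$ range over the grid $\{1/k,2/k,\dots,5km\}$. Given walls $z$, let $v(s;z)$ be the positive unit vector with
$$v_{i+1}/v_i=e^{s-z_i}\qquad(1\le i<m).$$
Choose a power of two $H$ with $m/2\le H<m$. From $m/2$ rows of a Hadamard matrix of order $H$, form matrices $\Sigma_1,\dots,\Sigma_H$ that equal $\pm I_2$ on each block. By orthogonality of the rows, $H^{-1}\sum_h\Sigma_hM\Sigma_h$ is the block-diagonal part $\operatorname{bd}(M)$ of any matrix $M$.

The columns of $G$ are $\sqrt{m/n}$ times the following unit vectors:

- the anchors, which are $Hk^3$ copies of each $e_i$;
- the travellers $\Sigma_hv(s;z(1))$, one for each $h$ and $s$.

Thus $n=Hk^3\mu m\le m^5$, where $\mu=1+5/k$, and $X_1=G$.

**Step 2: exact recursion.** We claim that the columns of $X_t$ are $\sqrt{m/n}$ times
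$$u_i\quad\text{and}\quad\Sigma_hUc(s),\qquad c(s)=\frac{v(s;z)}{|Uv(s;z)|}.$$
Here $z=z(t)$ has the same end walls as $z(1)$, and $U=U_t$ is block diagonal, with unit columns $u_i$ and blocks of positive determinant. This holds at $t=1$ with $U=I$. If it holds at time $t$, then
$$\mu S=UKU^\top,\qquad K=I+k^{-3}\sum_s\operatorname{bd}\big(c(s)c(s)^\top\big).$$
So $S^{-1/2}$ commutes with each $\Sigma_h$, and $U^\top(\mu S)^{-1}U=K^{-1}$. With $d_i=\sqrt{(K^{-1})_{ii}}$, the claim holds at time $t+1$ for
$$U'=(UKU^\top)^{-1/2}U\operatorname{Diag}(d_i)^{-1},\qquad z_i'=z_i+\log(d_i/d_{i+1})\quad(1\le i<m).\tag{12}$$
Write block $b$ of $K$ as $\begin{pmatrix}\alpha^2&\kappa\\\kappa&\beta^2\end{pmatrix}$ with $\alpha,\beta>0$, and put $\gamma=\langle u_{2b-1},u_{2b}\rangle$. Then
$$\gamma'=-\frac{\kappa}{\alpha\beta},\qquad z'_{2b-1}-z_{2b-1}=\log\frac\beta\alpha.\tag{13}$$

**Step 3: an invariant region.** We show that at all times
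$$k/2\le w_i\le10k\ \text{ for all } i,\qquad|\gamma|\le2/k^2\ \text{ in every block}.\tag{14}$$
This holds at $t=1$. Suppose it holds at time $t$. Then $c=(1+O(k^{-2}))v$. The coordinates of $v$ decay geometrically away from their maximum, so for $1\le i<m$,
$$\Big|\sum_{j\le i}v_j^2-\mathbf 1_{s\le z_i}\Big|\le Ce^{-|s-z_i|},\qquad v_iv_{i+1}=\frac{v_i^2+v_{i+1}^2}{2\cosh(s-z_i)}.\tag{15}$$
The last numerator is at most $1$, and it is $1-O(e^{-k/4})$ when $|s-z_i|\le k/4$. Summing over the grid, whose mesh is $1/k$, and using $\int(2\cosh x)^{-1}dx=\pi/2$, we get
$$K_{ii}=1+\frac{w_i}{k^2}+O(k^{-2}),\qquad\kappa=\frac{\pi}{2k^2}\big(1+O(1/k)\big).\tag{16}$$

At $t=1$, this places the spectrum of $\mu S_1=K$ within $O(k^{-2})$ of $[1+1/k,\,1+9/k]$. By Lemma 4.1, the same is true of $\mu S_t$. Since $\|U^\top U-I\|\le2/k^2$, it is also true of $K$ at time $t$. Now (16) improves the bound on the widths to
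$$k-O(1)\le w_i\le9k+O(1),$$
with constants independent of $t$. By (12), each wall moves by $O(1/k)$ in one step. By (13) and (16), $|\gamma'|\le2/k^2$. This proves (14) at time $t+1$.

From (11), (16) and $k^2\ge m$, we also obtain
$$\|S_1-I\|\le5/k<\varepsilon,\qquad\Phi_1\le m\|S_1-I\|_*=O(m).\tag{17}$$

**Step 4: moving a wall rotates its block.** Work in one block. Write $U=\operatorname{Rot}(\theta)\Gamma^{1/2}$, where $\Gamma=U^\top U$ and $\theta(1)=0$. The matrix $(UKU^\top)^{-1/2}UK^{1/2}$ is the polar factor of $UK^{1/2}$. Hence (12) gives
$$\operatorname{Rot}(\theta')=\operatorname{Rot}(\theta)\;\mathcal W\big(\Gamma^{1/2}K^{1/2}\big)\;\mathcal W\big(K^{-1/2}\operatorname{Diag}(\alpha,\beta)\big).$$
A $2\times2$ matrix $M$ with positive trace and determinant has polar angle $\arctan\big((M_{21}-M_{12})/\operatorname{tr}M\big)$. Put $\zeta=\gamma/(1+\sqrt{1-\gamma^2})$ and $\rho=\sqrt{\alpha^2\beta^2-\kappa^2}$. By (4), we may take
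$$\theta'-\theta=\arctan\frac{\zeta(\alpha^2-\beta^2)}{\alpha^2+\beta^2+2\rho+2\zeta\kappa}+\arctan\frac{\kappa(\beta-\alpha)}{(\alpha+\beta)(\alpha\beta+\rho)} .$$
Here $\alpha,\beta,\rho=1+O(1/k)$. For $t\ge2$, (13) and (16) give $\zeta=-\frac{\pi}{4k^2}(1+O(1/k))$. Each of the two terms then equals
$$\frac{\pi}{8k^2}\,(z'_{2b-1}-z_{2b-1})\,\big(1+O(1/k)\big).$$
At $t=1$, both terms and this expression are $O(k^{-3})$. Let $\tau_b$ be the total variation of $t\mapsto z_{2b-1}(t)$. Summing over time gives
$$\theta_b(L)=\frac\pi{4k^2}\big(z_{2b-1}(L)-z_{2b-1}(1)\big)+O\Big(\frac{1+\tau_b}{k^3}\Big).\tag{18}$$

**Step 5: total variation and convergence.** Let $a_b\ge0$ be the gap between the two eigenvalues of block $b$ of $S$. Let $\tilde a_b$ be the distance between the spectra of blocks $b$ and $b+1$. We claim that
$$\delta\ge ck^{-2}\Big(\sum_ba_b+\sum_b\tilde a_b\Big)\ge ck^{-2}\|S-I\|.\tag{19}$$
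Since $S\preceq2I$, we have $\delta\ge\frac12\sum_jx_j^\top|S-r_jI|x_j$. Say that a traveller is *at wall $i$* if $|s-z_i|\le1/10$. The travellers at any interior wall have total squared norm at least $ck^{-2}$.

A traveller at wall $2b$ has at least a quarter of its squared norm in each of blocks $b$ and $b+1$. So $x^\top|S-rI|x\ge\frac14|x|^2\tilde a_b$ for every $r$.

Next, suppose that a column has at least half its squared norm in block $b$, and that this component makes an angle at least $\pi/16$ with both eigenlines of the block. Then $x^\top|S-rI|x\ge c|x|^2a_b$ for every $r$. If $u_{2b-1}$ makes an angle at least $\pi/8$ with both eigenlines, its anchors are such columns. Otherwise the travellers at wall $2b-1$ are, because their components make an angle within $0.06$ of $\pi/4$ with the line of $u_{2b-1}$.

These sets of columns are disjoint, which proves the first inequality in (19). The second holds because the sum in parentheses is at least $\lambda_1-\lambda_m$.

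Block $b$ of $\mu S$ is orthogonally similar to $\Gamma^{1/2}K\Gamma^{1/2}$, whose diagonal entries differ by $\sqrt{1-\gamma^2}\,(\alpha^2-\beta^2)$. By (13), $|z'_{2b-1}-z_{2b-1}|=O(a_b)$. Lemma 4.1 and (17) show that $\sum_t\delta_t=O(m)$ and that $\|S_t-I\|$ is nonincreasing. So (19) yields
$$\sum_b\tau_b=O(k^2m),\qquad\|S_t-I\|=O(k^2m/t).\tag{20}$$

**Step 6: the final angles.** Let $L\ge m^5$. By (15), the trace of $\mu S_L$ over the first $b$ blocks is $2b+z_{2b}(L)/k^2+O(k^{-2})$. By (20), it is also $2b\mu+O(k^2m^2/L)$. Hence $z_{2b}(L)=10kb+O(k)$, and (14) gives
$$z_{2b-1}(L)-z_{2b-1}(1)=-f_{2b-1}+O(k).$$
Combining this with (11), (18) and (20), we find
$$\sum_b|\theta_b(L)+\varphi_b|=O(k+m/k)=O(k).$$
For $i$ in block $b$,
$$|u_i-\Omega e_i|^2\le2|u_i-\Omega e_i|\le2|\theta_b(L)+\varphi_b|+O(k^{-2}).$$
The anchors therefore contribute $O(k)$ to $\|X_L-\Omega G\|_F^2$. The travellers have total squared norm at most $5m/k$, so they also contribute $O(k)$. Finally, $\|Y_L-X_L\|_F^2\le m\|S_L-I\|^2=O(1)$. Thus $\|Y_L-\Omega G\|_F^2=O(k)$.

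**Step 7: odd dimensions and openness.** For odd $m$, the same reduction brings $\Omega$ to block form with a last diagonal entry $1$. Use the construction in dimension $m-1$ and add $H(k^3+5k^2)$ anchors on $e_m$. The ratio $m/n$ is unchanged, the new columns never move, and the others evolve as before.

By (20), we can choose $T\ge m^5$ with $\Phi_T<1/n$. Every gradient sufficiently close to $G$ is $\varepsilon$-balanced by (17). By continuity, it also has $\Phi_T<2/n$, and its first $T$ outputs are within Frobenius distance $1$ of those of $G$. Apply Lemma A.1 from time $T$. The later outputs stay within squared distance $O(\log(n)/n)$ of the $T$th output and converge to a point of $\mathcal F$. The conclusion therefore holds on a neighborhood of $G$. ∎

### A.6 Proof of Proposition 5.1

Suppose $Y_t=B_tGD_t$ with $B_t$ invertible, as is the case for $t=1$. Then $Y_t$ and $Z_t$ have orthonormal rows spanning the same space, so $Y_t=\Omega_tZ_t$ with $\Omega_t$ orthogonal. In particular, $R(Y_t)=R(Z_t)$. It follows that $X_{t+1}=B_tGD_{t+1}$, which continues the induction. Finally,
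$$\langle G,Z_t\rangle=\operatorname{tr}\big((GD_t^2G^\top)^{-1/2}\,GD_tG^\top\big)>0,$$
since both factors are positive definite. ∎
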